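# A Small Scope Theorem for Finite Model Finding on Random Clause Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite model finders search small domains first, on the expectation that a satisfiable input usually has a small model. We prove this expectation for random equality-free clause sets over $n$ predicate symbols, with fixed function symbols and bounded term depth. The result covers binary clauses drawn from any pool of at least two variables, and clauses of any width $w\ge3$ drawn from a pool of at least $Cw^2$ variables, where $C$ depends on the atoms allowed. Satisfiability has a sharp threshold in the clause density, and at any fixed distance below it there is, with high probability, a model whose size is bounded independently of $n$. The same holds modulo every finitely controllable theory of the function symbols. For universal Horn theories with a finite model, this condition is also necessary. Without it, once arity, depth and variable pool are large enough, there is an interval of densities in which almost all sets of binary clauses are satisfiable but have only infinite models.

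## 1 Introduction

Finite model finding is a standard way for an automated reasoner to show that a quantified formula is satisfiable. The reasoner bounds the size of the domain, looks for a model within the bound, and raises the bound if there is none. Reynolds, Tinelli and Barrett [21] showed how to carry out this search inside an SMT solver, where it supplies counterexamples to failed verification conditions. Since the cost grows quickly with the bound, any such procedure depends on the premise that satisfiable inputs tend to have small models. Those authors state this premise for verification problems, and few of their satisfiable industrial benchmarks needed a sort with more than four elements. In software analysis it is known as the *small scope hypothesis* [15].

The support for the premise is experimental. In the worst case it is false: a satisfiable formula may have only infinite models, and the size of a smallest finite model has no computable bound. Small model theorems avoid these difficulties by restricting the syntax to a decidable class, and their bounds grow with the input. They do not say whether small domains suffice for typical members of an undecidable class, or which background axioms make them insufficient.

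We answer both questions for a first-order version of random SAT. The input consists of about $\alpha n$ universally quantified clauses over $n$ predicate symbols. Each clause has $w$ literals, none of them an equality, whose arguments are random terms of bounded depth over $v$ variables. We assume that $w=2$ and $v\ge2$, or that $w\ge3$ and $v$ is at least a sufficiently large constant times $w^2$. We show that satisfiability in arbitrary structures has a sharp threshold in $\alpha$, and that for every $\varepsilon>0$ a single bound on the domain size suffices up to distance $\varepsilon$ from the threshold. Outside that window, a search with a fixed cardinality bound therefore gives the correct answer on almost all inputs, however many symbols and clauses they have.

The result holds modulo any *finitely controllable* theory of the function symbols, a property of the systems of equations that its finite models can solve. Uninterpreted functions have this property. Associative and injective functions do not. For a universal Horn theory that has a finite model but lacks the property, we exhibit a range of densities in which finite model finding diverges on almost all sets of binary clauses with sufficiently rich atoms.

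Random clause sets are not a faithful model of verification conditions, and we make no claim about the running time of any solver. They do, however, come from undecidable classes, and their models cannot be enumerated or counted as propositional assignments can. The proofs rest on two ideas. For binary clauses, we express the threshold of every class of algebras through the growth rate of solvable chains of equations. For wider clauses, we show that in the first model of a fixed ordering, the clauses that depend on shared variables form few long chains. Cutting those chains leaves a problem with a model of bounded size.

Sections 2 and 3 cover related work and notation. Section 4 defines the random clause sets, and Section 5 states the main results. Section 6 treats uninterpreted functions, and Sections 7 and 8 give the proofs for binary and wider clauses. Section 9 adds an asymptotic result for long clauses over a fixed pool of variables.

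## 2 Related Work

Finite model finders reduce the bounded problem to SAT [8], search over function tables directly [23], or combine cardinality constraints with quantifier instantiation [21]. Our results concern the bound that any of them must reach. The small scope hypothesis has been tested experimentally, for instance by Andoni et al. [2]. Worst-case small model theorems and undecidability results are collected by Börger et al. [5]. Some small model theorems have probabilistic proofs [9, 14], in which the formula is fixed and the structure is random. Here the formula is random. We know of no earlier threshold or small model theorem for random clause sets with function symbols.

The threshold of propositional random 2-SAT is due to Chvátal and Reed [7] and to Goerdt [12]. Mossel and Sen [17] obtain it from a branching process when the signs are biased. Section 7 adapts the bicycle count of [7] and the branching process method. The difference is that each implication carries a unification constraint, and the result must hold for infinitely many algebras at once.

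For wider propositional clauses, Friedgut [10] proved that the threshold is sharp, and Achlioptas and Peres [1] found its asymptotic location. Carenini [6] recently proved that it converges. Another proof [18] uses concentration of the last satisfiable index, and a companion paper [19] uses a deletion estimate. Section 8.1 follows that strategy, together with the device of trading a short clause for several long ones, which goes back to Friedgut. We claim no novelty for these tools in the propositional case. We prove them in full because we need constants that do not depend on the class of structures. The use of a first model in Section 8.3 resembles sampling arguments in geometric optimization [11].

Finite controllability comes from database theory [22]. Our Lemma 1 also follows from the theorem of Gogacz and Marcinkowski on joinless rules [13]. We include a short direct proof.

## 3 Preliminaries

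We use first-order logic with one sort. Throughout, $\Sigma$ is a finite signature of function symbols, constants included. An *algebra* is a nonempty set with an interpretation of $\Sigma$. A *system* is a finite set of equations $s\approx t$ between $\Sigma$-terms. An algebra *solves* a system if some valuation satisfies all its equations. Every algebra solves every unifiable system. Homomorphisms preserve solutions, so a product of algebras solves a system only if each factor does.

A *theory* $T$ is a satisfiable set of $\Sigma$-sentences, which may use equality. The empty theory is the theory of equality with uninterpreted functions (EUF).

Clauses are built without equality from predicate symbols $P_1,\dots,P_n$ of arity $r\ge1$, and are universally closed. A *signed predicate* is $P_i$ or $\neg P_i$. A clause set is *satisfiable over* an algebra $\mathcal A$ if the predicate symbols can be interpreted on $\mathcal A$ so as to satisfy it. The resulting structure is a *$T$-model* if $\mathcal A\models T$.

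An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. We use two standard facts. The first is the Mecke equation [16]. If $F$ is a Poisson process of clauses with intensity $\nu$ and $\psi\ge0$, then

$$\mathbb E\sum_{\substack{C_1,\dots,C_\ell\in F\\ \text{distinct}}}\psi(F;\mathbf C)=\sum_{C_1,\dots,C_\ell}\nu(C_1)\cdots\nu(C_\ell)\;\mathbb E\,\psi(F+\mathbf C;\mathbf C),\tag{1}$$

where $F+\mathbf C$ is $F$ with $C_1,\dots,C_\ell$ added. The second is the inequality of von Bahr and Esseen [4]. For martingale differences $d_i$ and $1\le\theta\le2$,

$$\mathbb E\Big|\sum_i d_i\Big|^\theta\le2\sum_i\mathbb E|d_i|^\theta.\tag{2}$$

## 4 The Random Clause Framework

Fix $\Sigma$, the arity $r$, a depth $h$, a width $w\ge2$ and a pool of variables $x_1,\dots,x_v$. A *skeleton* is a term of depth at most $h$ built from $\Sigma$ and a placeholder $*$. A random *pattern* is an $r$-tuple of independent uniform skeletons, with each occurrence of $*$ replaced by an independent uniform variable from the pool. A random literal is a uniform signed predicate applied to an independent random pattern. A random clause is a disjunction of $w$ independent random literals.

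**Definition 1 (Random clause set).** $F^\circ(n,\alpha)$ consists of a Poisson number of independent random clauses, with mean $\alpha n$. The set $F(n,\alpha)$ is obtained from it by discarding the clauses that repeat a predicate symbol. We call $\alpha$ the *density*. Both sets are empty if $\alpha\le0$.

For bounded $\alpha$, the event $F^\circ=F$ is independent of $F$ and has probability bounded away from zero. Hence whatever holds w.h.p. for $F^\circ$ also holds w.h.p. for $F$.

We write $D$ for the largest number of variable occurrences in a pattern, and $R$ for the number of patterns up to renaming when the pool is unlimited. Both depend only on $\Sigma$, $r$ and $h$.

**Example 1.** Let $\Sigma=\{0,s\}$, $h=1$ and $r=v=w=2$. One possible clause is
$$\neg P_7(x_1,s(x_2))\lor P_3(s(x_1),x_2).$$
Clauses with these parameters can describe any two-counter machine. Satisfiability is therefore undecidable for the clause sets that occur with positive probability, and some of the satisfiable ones have no finite model [5]. ∎

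## 5 Small Models of Random Clause Sets

The background theory enters our results through the following property.

**Definition 2 (Finite controllability).** A theory $T$ is *finitely controllable* if, whenever some model of $T$ solves none of finitely many given systems, some finite model of $T$ solves none of them.

**Example 2.** EUF is finitely controllable, as we show in Section 6. So is the theory of abelian groups with additional constants, because a linear system with no integer solution has no solution modulo some integer.

Associativity is not finitely controllable: every finite semigroup solves $x\cdot x\approx x$, but the positive integers under addition do not. Neither is injectivity of a unary symbol $f$ in the presence of a constant $c$, since every finite model solves $f(x)\approx c$. ∎

Our main result is the following.

**Theorem 1.** *Let $T$ be finitely controllable. Suppose that $w=2$ and $v\ge2$, or that $w\ge3$ and $v\ge10^4RD^2w^2$. Then there is a bounded sequence $\alpha^*(n)$ with the following property. For every $\varepsilon>0$ there is an integer $k$, independent of $n$, such that w.h.p.*

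1. *$F(n,\alpha^*(n)-\varepsilon)$ has a $T$-model with at most $k$ elements, and*
2. *$F(n,\alpha^*(n)+\varepsilon)$ has no $T$-model, finite or infinite.*

*For $w=2$ the sequence can be taken constant.*

For universal Horn theories, which include all equational theories, the hypothesis on $T$ cannot be weakened.

**Theorem 2.** *Let $T$ be a universal Horn theory that has a finite model and is not finitely controllable. Let $w=2$, and let $r$, $h$ and $v$ be sufficiently large. Then there are constants $0<\alpha_{\rm fin}<\alpha_{\rm sat}$ such that, for every $\alpha$ strictly between them, w.h.p. $F(n,\alpha)$ has a $T$-model but no finite one.*

Section 7 proves Theorem 2 and the case $w=2$ of Theorem 1, with formulas for the thresholds. Section 8 proves the case $w\ge3$.

## 6 Finite Controllability of EUF

Unification treats function symbols as injective and forbids cyclic terms. A finite algebra can imitate both properties up to any fixed depth.

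**Lemma 1.** *EUF is finitely controllable.*

*Proof.* A system that some algebra fails to solve is not unifiable. Since we may take products, it suffices to find, for each non-unifiable system $E$, a finite algebra that does not solve it.

Let $E$ have $N$ subterms, and let $\sim_0$ be the equivalence on them generated by the equations. Let $\sim_{j+1}$ be generated by $\sim_j$ and the pairs $(s_i,t_i)$ for which $f(s_1,\dots,s_m)\sim_jf(t_1,\dots,t_m)$. The sequence stabilizes within $N$ steps at a relation $\sim$. Since $E$ is not unifiable, one of the following occurs [20]:

1. two equivalent non-variable terms have different root symbols;
2. for some $p\ge1$ there are non-variable terms $s_j$ and positions $i_j$, indexed by $j\in\mathbb Z_p$, such that argument $i_j$ of $s_j$ is equivalent to $s_{j+1}$.

Given a finite algebra $\mathcal B$, define a finite algebra $\mathcal B'$ as follows. Its elements are the ordered trees of height at most $N$, with labels in $\Sigma\times\mathcal B$, in which each node of depth less than $N$ has as many children as its symbol has arguments. To apply $f$ to trees whose roots carry $b_1,\dots,b_m\in\mathcal B$, place them under a new root labeled $(f,f^{\mathcal B}(b_1,\dots,b_m))$ and cut the result at depth $N$.

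Consider a solution of $E$ in $\mathcal B'$. By induction on $j$, terms related by $\sim_j$ have values that agree down to depth $N-j$. Equivalent terms thus have the same root label. In the first case this is impossible for any $\mathcal B$.

In the second case, let $\mathcal B$ consist of the vectors indexed by $\mathbb Z_p$ with entries in $\mathbb Z_{p+1}$. Put
$$f^{\mathcal B}(b_1,\dots,b_m)[j]=b_{i_j}[j+1]+1$$
if $i_j\le m$, and 0 otherwise. Let $e_j$ be entry $j$ of the vector at the root of the value of $s_j$. Then $e_j=e_{j+1}+1$ for all $j$. Summing gives $p=0$ in $\mathbb Z_{p+1}$, a contradiction. ∎

## 7 Binary Clauses

In this section $w=2$ and $v\ge2$. We associate a growth rate with each algebra, show that it determines the threshold, and then compare the rates of finite and infinite algebras.

### 7.1 Solvable Words

A *shape* is a pair of patterns, and a *word* is a nonempty sequence $(\mathbf t_1,\mathbf u_1)\cdots(\mathbf t_\ell,\mathbf u_\ell)$ of shapes. The word is *solvable* in $\mathcal A$ if $\mathcal A$ solves the system $\{\mathbf u_i\approx\mathbf t_{i+1}:1\le i<\ell\}$, after the $\ell$ shapes have been renamed apart. We write $\mu$ for the distribution of a random shape, and also for its product measure on words of a given length. Let $c>0$ be the least probability of a shape. Put $\mathbf x=(x_1,\dots,x_1)$ and $\mathbf y=(x_2,\dots,x_2)$.

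**Example 3.** Let $r=2$, let $f$ be unary, and let $s$ be the shape $((x_1,x_2),(x_1,f(x_2)))$. The word $(\mathbf x,\mathbf x)\,s^m\,(\mathbf x,\mathbf x)$ is solvable exactly when $f^m$ has a fixed point. For $m=k!$, it is solvable in every algebra with at most $k$ elements, but not in the term algebra. ∎

**Definition 3 (Growth rate).** Let $Z_\ell(\mathcal A)$ be the probability that a random word of length $\ell$ is solvable in $\mathcal A$. Put $\lambda(\mathcal A)=\inf_\ell Z_\ell(\mathcal A)^{1/\ell}$. For a nonempty class $\mathcal K$ of algebras, put $\lambda(\mathcal K)=\inf_{\mathcal A\in\mathcal K}\lambda(\mathcal A)$.

**Lemma 2.** *For every $\mathcal A$ and $\ell$, we have $\lambda(\mathcal A)^\ell\le Z_\ell(\mathcal A)\le c^{-3}\lambda(\mathcal A)^{\ell+3}$. In particular, $\lambda(\mathcal A)\ge c^{3/4}$.*

*Proof.* The first inequality holds by definition. Factors of solvable words are solvable, so $Z_{\ell+m}\le Z_\ell Z_m$, and $Z_\ell^{1/\ell}$ converges to $\lambda(\mathcal A)$.

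A word ending with the pattern $\mathbf u$ can be joined to a word beginning with $\mathbf t$ by the *bridge* $(\mathbf u,\mathbf x)(\mathbf x,\mathbf y)(\mathbf y,\mathbf t)$. If both words are solvable, so is the result. Indeed, the outer shapes of the bridge can copy the valuations of their neighbors, and the middle shape connects any two constant tuples.

Joining $j$ words gives $Z_{j(\ell+3)-3}\ge c^{3(j-1)}Z_\ell^j$. Letting $j\to\infty$ yields the second inequality. The last claim follows from $Z_1=1$. ∎

### 7.2 The Threshold of a Class of Algebras

**Theorem 3.** *Let $w=2$ and $v\ge2$, and let $\mathcal K$ be a nonempty class of algebras. If $\alpha\lambda(\mathcal K)<1$, there is a fixed $\mathcal A\in\mathcal K$ over which $F(n,\alpha)$ is satisfiable w.h.p. If $\alpha\lambda(\mathcal K)>1$, then w.h.p. $F(n,\alpha)$ is satisfiable over no member of $\mathcal K$.*

*Proof.* View a clause set as a multigraph, with the predicate symbols as vertices and the clauses as edges. A *chain* from $L_0$ to $L_\ell$ is a sequence of clauses that, up to the order of their literals, have the form $\neg L_{i-1}(\mathbf t_i)\lor L_i(\mathbf u_i)$ for signed predicates $L_i$. Its word is $(\mathbf t_1,\mathbf u_1)\cdots(\mathbf t_\ell,\mathbf u_\ell)$. The expected number of clauses leading from a given signed predicate to another one, on a different symbol and with shape $s$, is $\alpha\mu(s)/(2n)$.

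*Satisfiability)* Choose $\mathcal A\in\mathcal K$ with $\alpha\lambda(\mathcal A)<1$, and suppose that $F$ is unsatisfiable over $\mathcal A$. Its instances over $\mathcal A$ form an unsatisfiable set of binary propositional clauses. By compactness and the criterion of [3], a sequence of implications leads from some ground literal to its complement and back. This gives a chain whose word is solvable in $\mathcal A$ and whose clauses are jointly unsatisfiable over $\mathcal A$.

The chain is a walk in the multigraph. It never uses an edge twice in succession, since no clause repeats a symbol. It also has more distinct edges than vertices. Otherwise each edge could be matched to an endpoint of its own, and constant interpretations of those symbols would satisfy all its clauses.

Take the initial segment of the walk, up to its first return to a visited vertex. Take a second segment, starting with the next unused edge and ending at the next arrival at a visited vertex. Let their lengths be $\ell_1$ and $\ell_2$, with sum $\ell$. The $\ell$ edges are distinct, and both segments have solvable words. Three of the $\ell+2$ signed predicates along the segments repeat an earlier symbol. The expected number of such pairs of segments is therefore at most
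$$\sum_{\ell_1,\ell_2\ge1}(2n)^{\ell-1}(2\ell)^3\Big(\frac{\alpha}{2n}\Big)^{\ell}Z_{\ell_1}(\mathcal A)Z_{\ell_2}(\mathcal A),$$
which is $O(1/n)$ by Lemma 2.

*Unsatisfiability)* Let $\lambda=\lambda(\mathcal K)$, and write $\alpha=\alpha'+2\varepsilon$ with $\varepsilon>0$ and $\alpha'\lambda>1$. Split $F^\circ$ into independent parts $F_1,F_2,F_3$ of densities $\alpha',\varepsilon,\varepsilon$. Let $V$ be the set of the $N=2n$ signed predicates.

Call a clause $L(\mathbf x)\lor L'(\mathbf y)$ a *reset*. Each $L\in V$ comes first in some reset of $F_2$ with a constant probability $p>0$, independently of the others. In that case choose one such reset at random and call its $L'$ the *partner* of $L$. Partners are independent and uniform in $V$. Fix $\ell$ such that $c^2(\alpha')^{\ell+2}\lambda^\ell\ge5/p$.

Suppose that $F^\circ$ has a model over some $\mathcal A\in\mathcal K$. Let $U\subseteq V$ consist of the signed predicates that are true on all tuples $(a,\dots,a)$. Then $U$ contains a signed predicate from every reset. Let $W$ be the set of words of length $\ell$ solvable in $\mathcal A$, so that $\mu(W)\ge\lambda^\ell$. Extend each $\omega\in W$, with first pattern $\mathbf t$ and last pattern $\mathbf u$, to the solvable word $(\mathbf x,\mathbf t)\,\omega\,(\mathbf u,\mathbf x)$.

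Define a graph $G_W$ on $V$ by joining $L$ and $\neg L'$ whenever $F_1$ has a chain from $L$ to $L'$, with distinct symbols, whose word is one of these extensions. If $L\in U$, such a chain makes $L'$ true on some constant tuple, so $\neg L'\notin U$. Thus $U$ is independent in $G_W$.

There are only finitely many possible sets $W$. It therefore suffices to fix one with $\mu(W)\ge\lambda^\ell$ and to show that w.h.p. no independent set of $G_W$ meets every reset.

We first pass to a subgraph of bounded degree. The number of chains defining $G_W$ has mean at least $(5/p-o(1))N$. Its variance is $O(n)$, because two chains sharing a clause form a connected graph of bounded size. Call a symbol *light* if its ball of radius $\ell+2$ in $F_1$ is a tree with at most $\Delta$ vertices. Balls of fixed radius around a fixed number of vertices have bounded expected size, and are w.h.p. disjoint trees. By (1), the expected number of defining chains with an end that is not light is thus at most $(\eta_\Delta+o(1))n$, where $\eta_\Delta\to0$ as $\Delta\to\infty$.

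A chain between light symbols is determined by its ends. Hence, with probability $1-O(\eta_\Delta)-o(1)$, the graph $G_W$ has a spanning subgraph $G$ of maximum degree at most $\Delta$ and average degree at least $3/p$. Since $\Delta$ is arbitrary, it suffices to prove the claim for any such $G$, using the randomness of $F_2$ and $F_3$.

A *run* starts with a queue holding one unrevealed uniform vertex. At each step it removes and reveals a vertex, and examines those of its neighbors in $G$ that no run has examined before. For each such neighbor that has a partner, it adds the partner, unrevealed, to the queue. The run stops when the queue is empty or after $\lceil N^{2/3}\rceil$ steps. If its starting vertex lies in $U$, so does every vertex it reveals.

During $O(\log N)$ runs only $o(N)$ vertices are examined. The number $\xi\le\Delta$ of vertices added in a step therefore has conditional mean at least 2. For a constant $\theta<1$ close enough to 1, convexity gives
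$$\mathbb E\,\theta^{\xi}\le1-2(1-\theta^\Delta)/\Delta\le\theta.$$
So $\theta$ raised to the length of the queue is a supermartingale, and the queue empties with probability at most $\theta$.

The revealed vertices are independent and uniform, and $G$ has a matching of linear size. W.h.p., $\lceil N^{2/3}\rceil$ such vertices include two adjacent ones. Each run thus shows that its starting vertex is outside $U$ with conditional probability at least $(1-\theta)/2$.

Finally, take $\lceil\log N\rceil$ resets of $F_3$, which exist w.h.p., and start a run from both signed predicates of each. W.h.p. both runs succeed for one of these resets, and $U$ cannot meet it. ∎

### 7.3 Comparing Finite and Infinite Algebras

*Proof of Theorem 1 for $w=2$.* Let $\mathcal K$ be the class of all models of $T$, and put $\alpha^*=1/\lambda(\mathcal K)$. Point 2 follows from Theorem 3. For $0<\alpha<\alpha^*$, there are $\mathcal A\in\mathcal K$ and $\ell$ with $\alpha^\ell Z_\ell(\mathcal A)<1$. Apply finite controllability to the words of length $\ell$ that are unsolvable in $\mathcal A$. This gives a finite model $\mathcal B$ of $T$ with $Z_\ell(\mathcal B)\le Z_\ell(\mathcal A)$. Then $\alpha\lambda(\mathcal B)<1$, and Theorem 3 for $\{\mathcal B\}$ gives Point 1. ∎

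For the converse, we show that one additional solvable word raises the growth rate.

**Lemma 3.** *Let $\mathcal I$ be an algebra and $\mathcal K$ a nonempty class. Suppose that every word solvable in $\mathcal I$ is solvable in all members of $\mathcal K$, and that some word $z$ is solvable in all members of $\mathcal K$ but not in $\mathcal I$. Then $\lambda(\mathcal K)>\lambda(\mathcal I)$.*

*Proof.* Let $z$ have length $m$. For $1\le i<j$, let $W_i$ consist of the words obtained by joining $\omega$, $z$ and $\omega'$ with two bridges, where $\omega$ and $\omega'$ are solvable in $\mathcal I$ and have lengths $i$ and $j-i$. These words are solvable in every $\mathcal A\in\mathcal K$, and $\mu(W_i)\ge c^{m+6}\lambda(\mathcal I)^j$.

Since $z$ cannot occur inside $\omega$, the sets $W_i$ and $W_{i'}$ are disjoint when $i'\ge i+m+3$. Each word thus lies in at most $m+3$ of them. By Lemma 2,
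$$\frac{j-1}{m+3}\,c^{m+6}\lambda(\mathcal I)^j\le\inf_{\mathcal A\in\mathcal K}Z_{j+m+6}(\mathcal A)\le c^{-3}\lambda(\mathcal K)^{j+m+9}.$$
If $\lambda(\mathcal K)\le\lambda(\mathcal I)$, this fails for large $j$. ∎

*Proof of Theorem 2.* Being universal Horn, $T$ has a free model $\mathcal I$ on one generator, which maps homomorphically to every model. Take finitely many systems that witness the failure of finite controllability. Then $\mathcal I$ solves none of them. One of them, say $\mathbf s\approx\mathbf s'$ with variables among $\mathbf z$, is solved by every finite model, since otherwise a product of finite models would solve none.

For large $r$, $h$ and $v$, the tuples $\mathbf u=(\mathbf z,\mathbf s)$ and $\mathbf t=(\mathbf z,\mathbf s')$, padded with a variable of $\mathbf z$, are patterns. The word $(\mathbf u,\mathbf u)(\mathbf t,\mathbf t)$ is solvable exactly when the system is. Lemma 3 gives $\lambda(\mathcal K)>\lambda(\mathcal I)$ for the class $\mathcal K$ of finite models. Apply Theorem 3, with $\alpha_{\rm fin}=1/\lambda(\mathcal K)$ and $\alpha_{\rm sat}=1/\lambda(\mathcal I)$. ∎

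For EUF, these results also determine the size of the smallest model. They show that $k$ must depend on $\varepsilon$ in Theorem 1.

**Proposition 1.** *Let $T$ be EUF, let $w=2$, $r,v\ge2$ and $h\ge1$, and let $\Sigma$ contain a non-constant symbol. Then $\alpha^*$ is a computable real, and there are constants $1=\alpha_1\le\alpha_2\le\cdots$ that converge to $\alpha^*$ without reaching it. For $\alpha_{k-1}<\alpha<\alpha_k$, w.h.p. the smallest model of $F(n,\alpha)$ has exactly $k$ elements.*

*Proof.* We have $1/\alpha^*=\lambda(\mathcal I)$ for the term algebra $\mathcal I$. The numbers $Z_\ell(\mathcal I)$ can be computed by unification, and Lemma 2 turns them into converging upper and lower bounds.

Let $1/\alpha_k$ be the growth rate of the class of algebras with at most $k$ elements. Theorem 3 gives the size of the smallest model, and the proof of Theorem 1 gives $\alpha_k\to\alpha^*$. Example 3 extends to larger arities by repeating arguments, so $\alpha_k<\alpha^*$ by Lemma 3. ∎

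## 8 Clauses of Arbitrary Width

Now let $w\ge3$ and $v\ge10^4RD^2w^2$. Unsatisfiability is no longer witnessed by chains, so we proceed differently. To *delete* a predicate symbol is to drop all clauses that contain it. We first show that deleting a small fraction of the symbols has little effect on the threshold of any class of algebras. We then show that such a deletion usually gives a satisfiable clause set a model of bounded size.

### 8.1 Deleting Predicate Symbols

Call a clause *plain* if its $rw$ arguments are distinct variables. It holds in a structure exactly when one of its signed predicates is true everywhere. A random clause is plain with a constant probability $\gamma>0$. A union bound over the truth values at one constant tuple shows that $F^\circ(n,\alpha)$ has a model with probability at most $2^n\exp(-\gamma\alpha n2^{-w})$. Fix $\bar\alpha$ so that $F(n,\bar\alpha-1)$ is unsatisfiable w.h.p. In this subsection $n$ is large, and implied constants depend only on $\Sigma,r,h,v,w$.

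Consider $m=n-1$ predicate symbols. A *random $i$-set* is a uniform set of $i$ signed predicates with distinct symbols. A collection of sets *kills* a family $\mathcal S$ of sets of signed predicates if every member of $\mathcal S$ is disjoint from some set in the collection. Fix $d\le\bar\alpha w$. Let $q(\mathcal S)$ be the probability that a Poisson number of independent random $(w-1)$-sets, with mean $d$, kills $\mathcal S$. Let $e(\mathcal S)$ be the expected number of independent random $w$-sets needed to kill it.

**Lemma 4.** *If $\mathcal S$ is nonempty and $q(\mathcal S)\ge s>0$, then $\min(e(\mathcal S),n)=O(s^{-3/2})$.*

*Proof.* For an arbitrary family, let $b$ be the fraction of signed predicates that belong to no member. Let $y$ and $y'$ be the probabilities that one random $(w-1)$-set and one random $w$-set kill the family. Then $y\le\min(b,2b^2)$, because $w\ge3$, and $y'\ge y(b-w/m)$. We claim that for $1\le g\le m$,
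$$y\le1-(1-y')^g+O(g^{-2}).\tag{3}$$
If $b\le(w+2)/g$, then $y=O(g^{-2})$. If $y>1/2$, then $y'\ge1/8$ and $(1-y')^g=O(g^{-2})$. In the remaining case $y'\ge2y/g$ and $y\le1/2$, so $(1-y')^g\le e^{-2y}\le1-y$. This proves (3).

Now replace $j$ random $(w-1)$-sets, one at a time, by $g$ random $w$-sets each. Apply (3) at each step to the subfamily of $\mathcal S$ that survives all the other sets. The probability of killing $\mathcal S$ drops by at most $O(jg^{-2})$ in total.

If $i$ random $w$-sets kill $\mathcal S$ with probability $p$, then $e(\mathcal S)\le i/p$, by trying independent blocks of $i$ sets. Averaging over $j$ therefore gives
$$s\le\frac{dg}{e(\mathcal S)}+O(g^{-2}).$$
Choose $g=\Theta(s^{-1/2})$ so that the last term is at most $s/2$. If $g\le m$, we obtain $e(\mathcal S)=O(s^{-3/2})$. Otherwise $n=O(s^{-1/2})$. ∎

Let random clauses arrive at rate 1 during the time interval $[0,\bar\alpha n]$, and discard those that repeat a symbol. The set $F_t$ present at time $t$ is distributed as $F(n,t/n)$.

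Fix a nonempty class $\mathcal K$ and an integer $j\ge0$. A *solution* of a clause set consists of a set $Q$ of at most $j$ symbols and a model, over a member of $\mathcal K$, of the clauses that remain when $Q$ is deleted. Let $\tau_j=\tau_j(\mathcal K)$ be the first time at which $F_t$ has no solution, or $\bar\alpha n$ if there is no such time. Let $\tau_j^P\ge\tau_j$ be the corresponding time for the process from which the symbol $P$ has been deleted in advance.

**Lemma 5.** *$\mathbb E\,(\tau_j^P-\tau_j)^{5/4}=O(1)$, uniformly in $n$, $j$ and $\mathcal K$.*

*Proof.* Write $\rho=\tau_j^P$. With each solution at time $t$ of the process without $P$, associate the set of signed predicates, on symbols other than $P$, that are deleted or true everywhere. Let $\mathcal S_t$ be the family of these sets. It decreases with $t$, and each member meets every plain clause of that process up to time $t$.

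Consider the clauses containing $\neg P$ that arrive during the whole interval. Their other signed predicates form a Poisson number of independent random $(w-1)$-sets, with some mean $d\le\bar\alpha w$. If a member of $\mathcal S_t$ meets all these sets, making $P$ true everywhere gives a solution of $F_t$. The same holds with the signs reversed. The two collections are independent of each other and of the process without $P$. Conditionally on that process, the probability that $\tau_j\le t<\rho$ is therefore at most $q_t^2$, where $q_t=q(\mathcal S_t)$.

Plain clauses without $P$ arrive at a rate bounded away from zero. By Lemma 4, at any stopping time $t<\rho$ with $q_t\ge s$, the conditional expectation of $\rho-t$ is $O(s^{-3/2})$. Since
$$(\rho-\tau_j)^{5/4}=\tfrac54\int\mathbf 1[\tau_j\le t<\rho]\,(\rho-t)^{1/4}\,dt,$$
Jensen's inequality gives
$$\mathbb E\,(\rho-\tau_j)^{5/4}=O\Big(\mathbb E\int_0^\rho q_t^{\,2-3/8}\,dt\Big).$$
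Apply the same conditional bound at the first time when $q_t\ge s$. It shows that the set $\{t<\rho:q_t\ge s\}$ has expected length $O(s^{-3/2})$. Hence
$$\mathbb E\int_0^\rho q_t^{13/8}\,dt=O\Big(\int_0^1s^{5/8}s^{-3/2}\,ds\Big)=O(1).\qquad∎$$

**Proposition 2.** *Uniformly in $\mathcal K$ and $0<\delta<1$,*
$$\mathbb E\,|\tau_0-\mathbb E\tau_0|=O(n^{4/5})\qquad\text{and}\qquad\mathbb E\,(\tau_{\lfloor\delta n\rfloor}-\tau_0)=O(\delta^{1/5}n).$$

*Proof.* Reveal the process in $n$ independent blocks, where block $i$ holds the clauses whose symbol of largest index is $P_i$. The time $\tau_0^{P_i}$ does not depend on block $i$. The $i$-th martingale difference of $\tau_0$ thus equals that of $\tau_0-\tau_0^{P_i}$, and its moment of order $5/4$ is bounded by Lemma 5. The first claim follows from (2).

For the second, take a set $Q$ of exactly $j+1$ symbols whose deletion gives a solution at all times before $\tau_{j+1}$. Every $P\in Q$ has $\tau_j^P\ge\tau_{j+1}$, so
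$$(j+1)(\tau_{j+1}-\tau_j)^{5/4}\le\sum_P(\tau_j^P-\tau_j)^{5/4}.$$
By Lemma 5, $\mathbb E(\tau_{j+1}-\tau_j)=O((n/(j+1))^{4/5})$. Now sum over $j<\lfloor\delta n\rfloor$. ∎

### 8.2 Acyclic Clause Sets

The *incidence graph* of a clause set has an edge for each literal, joining its clause to its predicate symbol. A *conflict* is a nonempty connected subset of the clauses in which every symbol that occurs does so exactly twice, once with each sign. The system of a conflict equates the two patterns at each symbol, after the clauses have been renamed apart.

**Lemma 6.** *Let $H$ be a finite set of nonempty clauses whose incidence graph is a forest. Then $H$ is unsatisfiable over $\mathcal A$ if and only if $\mathcal A$ solves the system of some conflict in $H$.*

*Proof.* A conflict with $j$ clauses is a tree, so it has $j-1$ symbols. A solution of its system gives $j$ ground clauses over $j-1$ atoms. Under any assignment each atom satisfies only one of these clauses, so one clause is false.

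Conversely, root each tree at a predicate symbol. Each clause then has one parent literal and zero or more child literals. Working upwards, call a ground literal *forced* if it is the parent literal of a clause instance all of whose child literals have forced complements. If two complementary literals are forced, unfolding the definition gives a conflict and a solution of its system.

Otherwise, make the forced literals true. Give every other ground atom the value that agrees with the sign of its symbol in the parent clause, or any value at a root. In each clause instance, either some child literal has a complement that is not forced, and is then true, or the parent literal is forced. ∎

### 8.3 Choosing a Model

The incidence graph of $F(n,\alpha)$ is far from a forest. A model, however, satisfies most clauses through a single literal. The difficulty is that the model depends on the clauses, so the remaining clauses need not be distributed at random. We control this dependence by always taking the first model in a fixed order.

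**Proposition 3.** *Let $T$ be finitely controllable and $v\ge10^4RD^2w^2$. For every $\delta>0$ there is a $k$ such that the following holds with probability at least $3/4$, for all large $n$ and all $0<\alpha\le\bar\alpha$. If $F(n,\alpha)$ has a $T$-model, then deleting at most $\delta n$ symbols leaves a set with a $T$-model of size at most $k$.*

*Proof.* A literal of a clause is *isolated* if it shares no variable with the other literals. The literals that are not isolated form the *core* of the clause. A literal is *universal* in a structure $\mathcal M$ if its universal closure holds there. A clause that holds in $\mathcal M$ is *essential* for $\mathcal M$ if none of its isolated literals is universal. In that case its core has at least two literals and holds in $\mathcal M$.

*Tight structures)* Let $\varphi(\mathcal M)$ be the probability that a random literal is not universal in $\mathcal M$. A literal and its complement cannot both be universal, so $\varphi\ge1/2$. Call $\mathcal M$ *tight* if $\alpha\varphi(\mathcal M)^w\le4R$.

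W.h.p. all models of $F$ are tight. To see this, note that there are at most $4^{Rn}$ possible sets of universal literals, since universality is invariant under renaming. Given the literals of a random clause up to renaming, they are all isolated with probability at least $1-w^2D^2/v\ge1/2$. Fix a set of universal literals with $\alpha\varphi^w>4R$. The number of clauses of $F$ whose literals are all isolated and all outside this set is Poisson, with mean at least $2Rn-O(1)$. Any such clause excludes the set. The union bound $4^{Rn}e^{-2Rn+O(1)}$ tends to zero.

*The first model)* Well-order the tight structures whose domain is a subset of $\mathbb N$ and whose algebra satisfies $T$. For a clause set $G$, let $\mathcal M(G)$ be the first of them that satisfies $G$, if there is one. By the Löwenheim–Skolem theorem, w.h.p. $\mathcal M(F)$ exists whenever $F$ has a $T$-model.

Add independent random clauses $C_1,\dots,C_\ell$ to $F$. Fix sets of positions $I_1,\dots,I_\ell\subseteq\{1,\dots,w\}$, and let $C_j'$ be the subclause of $C_j$ at the positions in $I_j$. Suppose that each $C_j$ has core $C'_j$ and is essential for $\mathcal M(F+\mathbf C)$. This structure then satisfies $F+\mathbf C'$. Since every model of $F+\mathbf C'$ is a model of $F+\mathbf C$, it follows that
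$$\mathcal M(F+\mathbf C)=\mathcal M(F+\mathbf C').$$
The right-hand side does not depend on the literals outside the sets $I_j$, and none of those literals may be universal in it. Given $F$ and $\mathbf C'$, this has probability at most
$$\prod_j\varphi^{\,w-|I_j|}\le\prod_j\frac{4R\,2^{|I_j|}}{\alpha},\tag{4}$$
by tightness and $\varphi\ge1/2$.

*Counting cores)* Let $\pi_i$ be the probability that each of $i$ random literals shares a variable with another of them. This requires at least $\lceil i/2\rceil$ of their at most $iD$ variable occurrences to repeat an earlier one. Hence, for $2\le i\le w$,
$$\pi_i\le\binom{iD}{\lceil i/2\rceil}\Big(\frac{iD}{v}\Big)^{\lceil i/2\rceil}\le\Big(\frac{6iD^2}{v}\Big)^{i/2}.$$
Put $\beta_i=4R\binom wi2^i\pi_i$ and $y=10wD/\sqrt v$. From $\binom wi\le(ew/i)^i$ we get $\beta_i\le4Ry^i$. Since $Ry^2\le1/100$,
$$\kappa:=\sum_{i=2}^wi(i-1)\beta_i\le\frac{8Ry^2}{(1-y)^3}<\frac12.$$

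Consider the incidence graph of the cores of the clauses that are essential for $\mathcal M(F)$. We count its paths that start and end at symbols and pass through $\ell$ cores, using (1) and (4). A core of size $i$ contributes a factor of at most $\beta_in$, with $i(i-1)$ choices of the literals through which the path enters and leaves it. Each of the $\ell-1$ coincidences of symbols between consecutive cores contributes a factor $1/n$. The expected number of these paths is therefore at most $n\kappa^\ell$. In the same way, the expected number of cycles through $j$ cores is at most $\kappa^j$.

Fix $\ell$ with $2^{-\ell}\le\delta/8$. Delete one symbol from each of these paths and from each cycle. The expected number of deleted symbols is at most $\delta n/8+1$, so their number exceeds $\delta n$ with probability at most $1/8+o(1)$.

*The finite model)* Replace each remaining essential clause by its core, and each other remaining clause by one of its universal literals. The resulting set $H$ holds in $\mathcal M(F)$ and implies the remaining clauses. Its incidence graph is a forest, since unit clauses are leaves, and no path in it contains more than $\ell+1$ clauses.

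The conflicts of $H$ thus have size bounded in terms of $w$ and $\ell$. Up to renaming, their systems belong to a finite family $\mathcal E$ that does not depend on $n$ or $\alpha$. For each subfamily of $\mathcal E$ of which some model of $T$ solves no member, choose a finite model of $T$ that solves no member. Let $k$ be the largest size of these models. By Lemma 6, the algebra of $\mathcal M(F)$ solves the system of no conflict in $H$. The same is then true of one of the chosen models, and $H$ is satisfiable over it by Lemma 6 again. ∎

*Proof of Theorem 1 for $w\ge3$.* Let $\mathcal K$ be the class of models of $T$, and let $\mathcal K_k$ consist of those with at most $k$ elements. Put $\alpha^*(n)=\mathbb E\tau_0(\mathcal K)/n$. By Proposition 2, $\tau_0(\mathcal K)/n-\alpha^*(n)$ tends to zero in probability. W.h.p. the cap $\bar\alpha n$ is not reached, so Point 2 follows.

For Point 1 we may assume $\alpha^*(n)>\varepsilon$. Choose $\delta$ so that the second bound of Proposition 2 is at most $\varepsilon n/12$. This choice does not depend on the class of algebras, so we may now take $k$ from Proposition 3.

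The set $F(n,\alpha^*(n)-\varepsilon/3)$ has a $T$-model w.h.p. Hence $\tau_{\lfloor\delta n\rfloor}(\mathcal K_k)\ge(\alpha^*(n)-\varepsilon/3)n$ with probability at least $3/4-o(1)$. By Markov's inequality, $\tau_0(\mathcal K_k)\ge(\alpha^*(n)-2\varepsilon/3)n$ with probability at least $1/2-o(1)$. The first bound of Proposition 2, applied to $\mathcal K_k$, then gives $\tau_0(\mathcal K_k)>(\alpha^*(n)-\varepsilon)n$ w.h.p. ∎

## 9 Long Clauses with Few Variables

Theorem 1 does not apply when the width grows while the pool of variables stays fixed. In that case we can still show that large models extend the satisfiable range by only a vanishing fraction. Finite controllability is not needed for this.

**Theorem 4.** *Let $T$ have a model of finite size $k$. For every $\varepsilon>0$ there is a $w_0$, depending only on $\varepsilon,\Sigma,r,h$, such that the following holds for all $w\ge w_0$ and $v\ge r(D+1)$. W.h.p. $F(n,(1-\varepsilon)2^w\ln2)$ has a $T$-model of size $k$, and $F(n,(1+\varepsilon)2^w\ln2)$ has no model at all.*

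*Proof.* A random propositional formula of width $w$ is satisfiable w.h.p. up to density $2^w\ln2-O(w)$ [1]. A satisfying assignment gives constant interpretations of the predicate symbols over any algebra. This proves the first claim.

For the second we use $F^\circ$. Divide the variables into $r(D+1)$ classes of nearly equal size, and identify the variables in each class. This replaces every clause by one of its consequences. There are now $B$ patterns, and each pattern made only of variables has probability at least $c'$, where $B$ and $c'>0$ depend only on $\Sigma,r,h$. Choose $0<\delta<1/2$ with $B\,\mathrm H(\delta)\le\varepsilon/4$, where $\mathrm H$ is binary entropy.

A *color* is a vector in $\{0,1\}^n$, and two colors are *far* if they differ in more than $\delta n$ positions. A *view* assigns a color to each pattern, and hence a truth value to each literal. Two views are far if they assign far colors to some pattern made only of variables.

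A view falsifies a random clause with probability $2^{-w}$. Two far views both falsify it with probability at most $2^{-w}(1-c'\delta)^w$. By inclusion–exclusion, $K\le B^{D+1}$ given pairwise far views all satisfy $F^\circ$ with probability at most
$$\exp\big(-\alpha nK2^{-w}(1-K(1-c'\delta)^w)\big)\le2^{-(1+\varepsilon/2)Kn},\tag{5}$$
where $\alpha=(1+\varepsilon)2^w\ln2$ and $w$ is large.

In a model of $F^\circ$, each $r$-tuple has a color that lists the truth values of $P_1,\dots,P_n$ on it. Each valuation of the variables gives a view that satisfies $F^\circ$. Divide the variables into $D+1$ groups of $r$. There are two cases.

1. Some $B$ tuples have pairwise far colors. Assigning them to the groups in all possible ways gives $K=B^{D+1}$ pairwise far views. A pattern involves at most $D$ groups, so these views are determined by at most $B\cdot B^D=K$ colors. There are at most $2^{Kn}$ possibilities for them.
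2. A maximal set of tuples with pairwise far colors has size $K<B$. Assigning each tuple in turn to the first group gives $K$ pairwise far views. Every color in these views is within distance $\delta n$ of the color of one of the $K$ tuples. There are at most $2^{Kn}(K2^{\mathrm H(\delta)n})^{BK}=O(2^{(1+\varepsilon/4)Kn})$ possibilities for them.

By (5) and a union bound, w.h.p. neither case occurs. ∎

## 10 Conclusion

We proved the small scope hypothesis for random equality-free clause sets modulo finitely controllable theories, for binary clauses over at least two variables and for wider clauses over quadratically many variables. In these cases a fixed cardinality bound decides almost all instances outside an arbitrarily small window around the satisfiability threshold. For universal Horn theories with a finite model, finite controllability is exactly the condition under which this holds for all such choices of parameters. A single axiom such as associativity creates a range of densities in which almost all sets of binary clauses have only infinite models.

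Three questions remain open for $w\ge3$. We do not know whether the condition on $v$ can be removed, since Theorem 4 gives only an asymptotic substitute. We have not shown that $\alpha^*(n)$ converges. Finally, we have proved the converse in Theorem 2 only for binary clauses.
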